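# Calibration for Decision Making with Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Calibration Decision Loss (CDL) of Hu and Wu is the largest swap regret that a payoff-bounded decision maker can suffer by trusting a sequence of predictions. With two outcomes, its optimal online rate is $\tilde\Theta(T^{-1/2})$. With a fixed number $K$ of outcomes, the number of rounds needed to reach CDL $\varepsilon$ was known only to lie between $\varepsilon^{-2}$ and $\varepsilon^{-(K+1)}$. We show that for every $K\ge5$ it lies between $\varepsilon^{-(K+1)/2+o(1)}$ and $\tilde O(\varepsilon^{-(K+3)/2})$. The upper bound serves all decision makers at once, with any number of actions, and a polynomial-time version needs $\tilde O(\varepsilon^{-(K+5)/2})$ rounds. The lower bound holds for a single known decision maker and an oblivious adversary. In particular, the square-root rate is unattainable with four or more outcomes.

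## 1 Introduction

A weather service rarely predicts a single bit. Tomorrow may bring sun, fog, rain, sleet or snow, and farmers, airlines and commuters care about different distinctions among these states. Each of them would like to act as if the announced probabilities were correct. Hu and Wu (2024) measure the cost of this trust by the Calibration Decision Loss (CDL): the payoff gained by recalibrating the predictions in hindsight, maximized over all decision tasks with payoffs in $[0,1]$. For binary states they guarantee expected CDL $O(T^{-1/2}\log T)$ over $T$ adversarial rounds.

Their analysis writes every task as a mixture of threshold tasks. No such decomposition exists with more states. The following example shows the resulting difficulty.

**Example 1.1.** Suppose that the predictor knows the true distribution of the state and rounds it to a grid of spacing $h$. A decision maker with the quadratic score loses $O(h^2)$. One with a sharp decision boundary can lose $\Omega(h)$, if the distributions concentrate near that boundary. Any one task is served to accuracy $\varepsilon$ by $O(\varepsilon^{-(K-1)/2})$ well-placed predictions. A fixed grid that serves every task needs about $\varepsilon^{-(K-1)}$, and each prediction in use adds sampling noise.

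This raises two questions. Can a predictor place its predictions well for all tasks at once? And can it do much better by misreporting, so that later rounds cancel earlier errors?

### 1.1 Online Calibration with Many Outcomes

To our knowledge, the best published upper bound on CDL for fixed $K\ge3$ is $O(T^{-1/(K+1)})$. It comes from minimizing the Expected Calibration Error (ECE) in the manner of Foster and Vohra (1998). The best lower bound is $\Omega(T^{-1/2})$. Rivkin et al. (2026) ask whether the action-independent guarantee of Hu and Wu extends to more states, and give conditional evidence that it does not.

### 1.2 Results Overview

We prove the following bounds, where $\eta>0$ is arbitrary.

| Quantity | Bound | Range | Theorem |
|---|---|---|---|
| CDL | $O(T^{-2/(K+3)}\log^3T)$ | $K\ge5$ | 3.1 |
| CDL, in polynomial time | $O(T^{-2/(K+5)}\log T)$ | $K\ge5$ | 3.1 |
| Swap regret in one known task, hence CDL | $\Omega(T^{-2/(K+1)-\eta})$ | $K\ge4$ | 4.1 |
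| ECE | $\Omega(T^{-2/(K+3)-\eta})$ | $K\ge3$ | 4.2 |

Thus the minimax CDL is $T^{-2/K+\Theta(1/K^2)}$. The last row shows that no ECE minimization algorithm can have a polynomially better rate than our CDL algorithm. We do not determine the exact exponent: in the number of rounds, a factor of $\varepsilon^{-1-o(1)}$ remains.

#### 1.2.1 Minimizing CDL: Technical Overview

A decision task corresponds to a convex function. We run a no-regret learner over convex functions, and open a new prediction only when no old one suits the learner's current function. The difficulty is to count the openings while this function changes.

Around each input, the function is nearly affine on a region of some volume $V$. Its approximate subgradients there fill a volume of order $\varepsilon^{K-1}/V$. One of these volumes must be large, and we charge the opening to that one. Both charges are affine in the convex function, so they can be included in the learner's payoff. The regret bound then controls the number of openings.

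#### 1.2.2 Lower Bounds: Technical Overview

The adversary traverses a tree of distributions and leaves each node at a random time. We embed the tree so that, seen from any node, its siblings lie in one direction, its first cousins in a second, its second cousins in a third, and so on. All these directions lie in a single plane. This lets us build a random linear test that has mean zero while the node is active, and is positive in conditional expectation at every later time. Adding this test protects errors made at the node from later cancellation. The other $K-3$ dimensions are used to pack leaves.

### 1.3 Paper Organization

Section 2 gives the definitions. Section 3 proves the upper bounds; its key step is Lemma 3.4. Section 4 proves the lower bounds; its key step is Lemma 4.4. These two sections are independent.

### 1.4 Related Work

#### 1.4.1 Predictions for Downstream Decision Makers

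Kleinberg et al. (2023) control the external regret of all decision makers, using the threshold decomposition of Li et al. (2022). Roth and Shi (2024) study swap regret. Rivkin et al. (2026) obtain average swap regret $\tilde O(\sqrt{k/T})$ in any fixed dimension for tasks with $k$ actions. CDL places no limit on $k$.

#### 1.4.2 Online Calibration Algorithms

Qiao and Valiant (2021) and Dagan et al. (2025) improved the classical bounds for binary ECE, and Noarov (2026) characterizes the optimal exponent. Peng (2025) and Fishelson et al. (2025b) treat many states at moderate accuracy, whereas we fix $K$ and let $\varepsilon\to0$.

Our algorithm borrows three ideas. Making predictions unbiased on each bucket follows Noarov et al. (2023) and Hu and Wu (2024). Chaining exponential weights follows Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Trading the volume of a flat region against that of its polar comes from the approximation of a single convex body (Arya, da Fonseca and Mount, 2012).

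#### 1.4.3 Swap Regret Minimization

For one known task with $K$-dimensional payoff vectors, Fishelson et al. (2025a) achieve average swap regret $\tilde O(T^{-2/(K+3)})$. Theorem 3.1 attains this rate for all tasks simultaneously, and Theorem 4.1 shows that it is nearly optimal. Randomized tree traversals appear in the high-dimensional lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Preserving an error by stopping early and repeating one state is due to Qiao and Valiant (2021).

## 2 Preliminaries

Let $d=K-1$. We identify the states with the vertices of a simplex $\Delta\subset\mathbb R^d$, and a distribution over states with its mean. The Euclidean norm is $|\cdot|$. Constants $c,C>0$ and the notation $O(\cdot)$ may depend on $K$.

### 2.1 Decision Making and Calibration Errors

A decision task has an action set $A$ and payoffs $U(a,\theta)\in[0,1]$. We extend $U(a,\cdot)$ affinely to $\mathbb R^d$ and write $a^*(p)$ for a best response to $p\in\Delta$.

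Consider predictions $p_1,\dots,p_T$ and states $\theta_1,\dots,\theta_T$. Let $n_p$ be the number of rounds with prediction $p$, and let $\hat p$ be the average state in those rounds.

**Definition 2.1** (Hu and Wu, 2024).
$$\mathrm{CDL}=\sup_U\frac1T\sum_pn_p\big[U(a^*(\hat p),\hat p)-U(a^*(p),\hat p)\big].$$

We also write $\mathrm{ECE}=\frac1T\sum_pn_p|\hat p-p|$. Another choice of norm or simplex changes ECE by a constant factor, and $\mathrm{CDL}=O(\mathrm{ECE})$.

The *swap regret* of actions $a_1,\dots,a_T$ is
$$\sup_{\sigma:A\to A}\frac1T\sum_t\big[U(\sigma(a_t),\theta_t)-U(a_t,\theta_t)\big].$$
It is at most the CDL when $a_t=a^*(p_t)$.

### 2.2 Online Prediction

In each round, the predictor chooses a distribution over predictions. The adversary chooses $\theta_t$ knowing the history and this distribution, but not the draw $p_t$. An *oblivious* adversary draws the whole sequence of states in advance.

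### 2.3 Convexity

We use three classical facts.

**(F1)** Uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^d$ have sup-norm $\rho$-nets of size $\exp(O(\rho^{-d/2}))$ (Bronshtein, 1976).

**(F2)** Let $u:\mathbb R^d\to\mathbb R$ be convex, and let $S=\{g:u(x)\ge u(\mu)+\langle g,x-\mu\rangle-\varepsilon\text{ for all }x\}$. Then $S$ is compact and convex, and
$$\max_{g\in S}\langle g,v\rangle=\inf_{s>0}\frac{u(\mu+sv)-u(\mu)+\varepsilon}{s}$$
(Rockafellar, 1970, §23).

**(F3)** If a convex body $S\subset\mathbb R^d$ has centroid $g_0$, then $\max_{g\in S}\langle g-g_0,v\rangle\ge\frac1{d+1}\max_{g,g'\in S}\langle g-g',v\rangle$ (Minkowski–Radon).

## 3 Minimizing Calibration Decision Loss

**Theorem 3.1.** For $K\ge5$ and $T\ge2$, there is a predictor that guarantees
$$\mathbb E[\mathrm{CDL}]=O\big(T^{-2/(K+3)}\log^3T\big)$$
against every adversary. For fixed $K$, there is also a predictor that runs in time polynomial in $T$ and guarantees $\mathbb E[\mathrm{CDL}]=O(T^{-2/(K+5)}\log T)$.

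In this section the states are $0,e_1,\dots,e_d$. Let $\mathcal U$ be the set of functions $u$ on $\mathbb R^d$ such that $u(y)-|y|^2$ is convex, vanishes at $0$, and has all its subgradients in $[-1,1]^d$. The set $\mathcal U$ is convex.

### 3.1 Attributing CDL to Rounding Costs

A *rounding rule* is a deterministic online procedure that places inputs $\mu_1,\dots,\mu_T\in\Delta$ into buckets, numbered in order of opening. Bucket $i$ has a label $q_i\in\Delta$ and a radius $r_i\in(0,1/2]$, both fixed when it is opened.

For a constant $\kappa\ge1$, to be chosen in Lemma 3.5, let
$$J_u(q,x)=u(x)+\kappa\,u\big(q-(x-q)/\kappa\big)-(1+\kappa)u(q).$$
This quantity is linear in $u$, zero for affine $u$, and nonnegative for convex $u$. If $\mu_t$ is placed in bucket $i$, its *cost* is
$$c_t(u)=\sum_{k=1}^d\sum_{\pm}J_u(q_i,\mu_t\pm r_ie_k).$$

**Lemma 3.2.** Suppose that a rounding rule satisfies $\sum_tc_t(u)+\sum_i1/r_i\le\mathcal B$ for all input sequences and all $u\in\mathcal U$. Then some predictor has $\mathbb E[\mathrm{CDL}]=O(\mathcal B\log T/T)$. It runs in polynomial time if the rule does.

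*Proof.* The predictor draws $\mu_t$ from the grid $\Delta\cap T^{-1}\mathbb Z^d$, feeds it to the rule, and predicts the label of its bucket. We first specify how $\mu_t$ is drawn.

Let $n_i$ be the current size of bucket $i$, let $S_i$ be the sum of $\theta_t-\mu_t$ over its rounds, and let $\lambda_i=r_i/d$. Define
$$W=\sum_{i=1}^T\sum_{k=1}^d\sum_\pm\exp(\pm\lambda_iS_{i,k}-\lambda_i^2n_i),$$
where each term of an unopened bucket equals $1$.

We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. So a round with input $\mu$ and state $\theta$ increases $W$ by at most $\langle w(\mu),\theta-\mu\rangle$, where $w(\mu)$ is known before the round and $\|w(\mu)\|_1\le W$. For any distribution of $\theta$, rounding its mean down to the grid gives a $\mu$ for which this expression has expectation at most $W/T$. By the minimax theorem, some distribution of $\mu$ achieves $W/T$ for every $\theta$. The predictor finds it by linear programming.

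At the end, $\mathbb E[W]\le2edT$, and every bucket satisfies
$$\|S_i\|_1\le n_ir_i+d^2\ln(1+W)/r_i.\tag{1}$$

Now fix a task. Let $u(y)=\sup_aU(a,y)-\sup_aU(a,0)+|y|^2$, so that $u\in\mathcal U$. Let $F_i(y)=\sup_aU(a,y)-U(a^*(q_i),y)$. The function $F_i$ is convex, nonnegative, zero at $q_i$, and $2$-Lipschitz in $\ell_1$. Hence
$$F_i(x)\le J_{F_i}(q_i,x)\le J_u(q_i,x).$$

By convexity, the sum in Definition 2.1 is at most $\sum_in_iF_i(\bar\theta_i)$, where $\bar\theta_i$ is the average state in bucket $i$. By (1), $S_i/n_i$ is within $\ell_1$ distance $d^2\ln(1+W)/(n_ir_i)$ of a point $\xi\in\operatorname{conv}\{\pm r_ie_k\}$. Therefore, summing over the rounds $t$ of the bucket,
$$n_iF_i(\bar\theta_i)\le\sum_{t}F_i(\mu_t+\xi)+\frac{2d^2\ln(1+W)}{r_i}\le\sum_{t}c_t(u)+\frac{2d^2\ln(1+W)}{r_i}.$$
Thus $T\cdot\mathrm{CDL}\le\mathcal B\,(1+2d^2\ln(1+W))$, and Jensen's inequality finishes the proof. ∎

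### 3.2 Learning a Convex Function

The costs and ledger entries below evaluate $u$ only within a cube of constant size. Let $\|\cdot\|_\infty$ be the sup norm on this cube.

Consider a learner that picks $u_t\in\mathcal U$ and then sees an affine functional $f_t$, which may depend on $u_t$. Assume that $|f_t(u)-f_t(u')|\le b_t\|u-u'\|_\infty$, with $b_t\le b$.

**Lemma 3.3.** For $d\ge4$ and $\delta\in(0,1/2)$, a deterministic learner guarantees, for all $u\in\mathcal U$,
$$\sum_t\big[f_t(u)-f_t(u_t)\big]\le\delta\sum_tb_t+O\big(b\,\delta^{1-d/2}\log^2(1/\delta)\big).$$

*Proof.* Let $\rho_j=2^{-j}\rho_0$, where $\rho_0\ge1$ bounds the diameter of $\mathcal U$. Let $N$ be the first index with $\rho_N\le\delta/2$. Take $\rho_j$-nets $\mathcal N_j\subset\mathcal U$ from (F1), with $|\mathcal N_0|=1$. Link each element of $\mathcal N_{j+1}$ to a nearest element of $\mathcal N_j$, and discard nodes with no descendant in $\mathcal N_N$.

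Each leaf outputs itself. Each node at level $j<N$ mixes its children's outputs by exponential weights with rate $\eta_j=\delta/(4Nb\rho_j^2)$. The root's output is $u_t$.

At a level-$j$ node, the children's payoffs lie in an interval of length $4\rho_jb_t$. By Hoeffding's lemma, the node's regret to each child is at most
$$\frac{\ln|\mathcal N_{j+1}|}{\eta_j}+2\eta_j\rho_j^2b\sum_tb_t\le O\big(Nb\,\delta^{1-d/2}\big)+\frac{\delta}{2N}\sum_tb_t.$$
Here we used $\rho_j>\delta/2$ and $d\ge4$. Sum this bound along the path to the leaf nearest to $u$. Replacing that leaf by $u$ adds at most $\frac\delta2\sum_tb_t$. ∎

### 3.3 The Rounding Algorithm

**Lemma 3.4.** For $d\ge4$ and $\varepsilon\in(0,1/2]$, there is a rounding rule such that, for all input sequences and all $u\in\mathcal U$,
$$\sum_tc_t(u)+\sum_i\frac1{r_i}=O\big(\varepsilon T+\varepsilon^{-1-d/2}\log^2(1/\varepsilon)\big).$$

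We first describe the local geometry in one round. Let $\mu=\mu_t$, and write
$$D_u(x,v)=u(x+v)+u(x-v)-2u(x),\qquad D=D_{u_t}.$$
The set $M=\{v:D(\mu,v)\le\varepsilon\}$ is convex and symmetric. It contains the ball of radius $c\varepsilon$. It lies in the ball of radius $1/2$, because $D(\mu,v)\ge2|v|^2$. Define the following objects.

- $r$ is the largest power of two such that $re_k\in M$ for all $k$.
- $v_1,\dots,v_d\in M$ is a basis whose absolute determinant is at least half the largest possible.
- $V$ is the power of two with $V\le|\det(v_1,\dots,v_d)|<2V$.
- $P=\operatorname{conv}\{\pm v_k\}$, and $\|\cdot\|$ is the norm with unit ball $P$.
- $F$ is $u_t$ minus an affine function that supports it at $\mu$. Thus $F\ge0$ everywhere and $F\le\varepsilon$ on $\mu+M$.

By Cramer's rule, $P\subseteq M\subseteq2dP$. Convexity then gives, for all $v$,
$$D(\mu,v)\ge\varepsilon\big(\|v\|/(2d)-1\big).\tag{2}$$

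We call $(r,V)$ the *type* of the round. There are $O(\log^2(1/\varepsilon))$ types. Each bucket stores the type and basis of the round that opened it. A bucket with label $q$ and basis $w_1,\dots,w_d$ is *close* if it has the current type and
$$\|q\pm w_k-\mu\|\le C_1\quad\text{and}\quad F(q\pm w_k)\le C_1\varepsilon\qquad\text{for all }k.$$
The constant $C_1\ge1$ is fixed by Lemmas 3.6 and 3.7, and does not depend on $\kappa$.

**Algorithm 1.** In each round $t$:

1. Obtain $u_t$ from the learner and receive $\mu_t$.
2. If some bucket is close, place $\mu_t$ in it. Otherwise, open a bucket with label $\mu_t$ and radius $r$, and update the ledger of its type.
3. Give the learner $f_t=c_t+\Pi_t-\Pi_{t-1}$, where $\Pi_t$ is the total value of the ledgers defined below.

A newly opened bucket is close. So the next lemma applies in every round.

**Lemma 3.5.** For a suitable constant $\kappa$, placing $\mu_t$ in a close bucket gives $c_t(u_t)=O(\varepsilon)$.

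*Proof.* In the basis $(v_k)$, the matrix of the $w_k$ has entries at most $C_1$ and determinant at least $1/2$, in absolute value. Its inverse is therefore bounded. For $x=\mu\pm re_k$ we have $\|x-q\|\le2d+C_1$. So for a large constant $\kappa$, the point $q-(x-q)/\kappa$ lies in $q+\operatorname{conv}\{\pm w_k\}$. Hence $J_{u_t}(q,x)=J_F(q,x)\le\varepsilon+\kappa C_1\varepsilon$. ∎

**Point ledgers.** A type with $V\ge r\varepsilon^{d/2}$ keeps a linear functional $G_y$ for each $y\in[-2,2]^d$. Initially,
$$G_y(u)=\sum_kD_u\big(y,(2d+6)re_k\big).$$
An opening of this type overwrites $G_y(u)$ by $\sum_kD_u(\mu,v_k)$ for all $y\in\mu+P/2$. The value of the ledger is
$$\frac{d!}{r\varepsilon V}\int G_y(u)\,dy.$$

**Lemma 3.6.** Each opening lowers the value of its point ledger at $u_t$ by at least $1/r$. For every $u\in\mathcal U$, the initial value exceeds the final value by at most $O(\varepsilon^{-1-d/2})$.

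*Proof.* The set $\mu+P/2$ has volume at least $V/d!$, and the new entry is at most $d\varepsilon$ at $u_t$. For the first claim, it suffices to show that each overwritten entry has $G_y(u_t)\ge(d+1)\varepsilon$.

Adding the two inequalities $2u_t(\mu\pm v/2)\le u_t(y\pm v)+u_t(2\mu-y)$ gives
$$D(y,v)\ge2D(\mu,v/2)-2D(\mu,y-\mu)\ge2D(\mu,v/2)-2\varepsilon.\tag{3}$$

Suppose first that $G_y$ is an initial entry. Some $k$ has $2re_k\notin M$, so $D(\mu,(d+3)re_k)\ge(d+3)\varepsilon/2$. Then (3) gives the required bound.

Otherwise $G_y$ was written by a bucket with label $q$ and basis $(w_k)$. Then $y\in q+P'/2$, where $P'=\operatorname{conv}\{\pm w_k\}$. Suppose that $G_y(u_t)<(d+1)\varepsilon$. Let $F'$ be $u_t$ minus an affine function that supports it at $q$. Then $0\le F'\le(d+1)\varepsilon$ on $q+P'$, so $D(y,w_k/2)=O(\varepsilon)$. By (3) and (2), $\|w_k\|=O(1)$, and hence $\|q\pm w_k-\mu\|=O(1)$.

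For a small constant $s$, the points $y\pm sw_k$ lie in both $\mu+P$ and $q+P'$. The affine function $F-F'$ is $O(\varepsilon)$ at these points, and therefore on $y+2P'\supseteq q+P'$. Thus $F(q\pm w_k)=O(\varepsilon)$. For large $C_1$ the bucket is close, which contradicts the opening.

For the second claim, note that all entries are nonnegative. A convex function $\phi$ on a line, with bounded slope on $[-2-s,2+s]$, satisfies $\int_{-2}^2D_\phi(y,s)\,dy=O(s^2)$, because the integral telescopes. So the initial value is $O(r/(\varepsilon V))=O(\varepsilon^{-1-d/2})$. ∎

**Slope ledgers.** For $g\in\mathbb R^d$, let $F_g(x)=u_t(x)-u_t(\mu)-\langle g,x-\mu\rangle$, and let $S=\{g:F_g\ge-\varepsilon\}$. The set $S$ lies in a fixed ball $\mathcal Z$ of constant radius.

Apply (F2) to $v$ and to $-v$. Difference quotients of a convex function are increasing, so we may pass to the smaller of the two step sizes. Together with (2), this gives
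$$\max_{g,g'\in S}\langle g-g',v\rangle\ge\inf_{s>0}\frac{D(\mu,sv)+\varepsilon}{s}\ge\frac{\varepsilon\|v\|}{2d}.$$
Let $g_0$ be the centroid of $S$, and let $c_0=1/(2d(d+1))$. By (F3), $F_{g_0}(\mu+v)\ge\varepsilon(c_0\|v\|-1)$ for all $v$. Define
$$\mathcal Z_t=\{g:|\langle g-g_0,v_k\rangle|\le c_0\varepsilon/2\text{ for all }k\}.$$
This set has volume $(c_0\varepsilon)^d/|\det(v_1,\dots,v_d)|$. Every $g\in\mathcal Z_t$ satisfies
$$F_g(\mu+v)\ge\varepsilon\big(c_0\|v\|/2-1\big)\qquad\text{for all }v.\tag{4}$$
In particular, $\mathcal Z_t\subseteq S\subseteq\mathcal Z$.

A type with $V<r\varepsilon^{d/2}$ keeps an affine functional $H_g$ for each $g\in\mathcal Z$. An opening of this type sets, for all $g\in\mathcal Z_t$,
$$H_g(u)=\frac1{2d}\sum_k\sum_\pm u(\mu\pm v_k)-\langle g,\mu\rangle.$$
Such entries are bounded in absolute value by a constant $C_2$ on $\mathcal U$. Initially every entry is the constant $C_2+1$. The value of the ledger is
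$$\frac{2V}{c_0^d\,r\varepsilon^{d+1}}\int_{\mathcal Z}H_g(u)\,dg.$$

**Lemma 3.7.** Both conclusions of Lemma 3.6 hold for slope ledgers.

*Proof.* The second conclusion follows from the boundedness of the entries and from $V<r\varepsilon^{d/2}$.

For the first, it suffices to show that each overwritten entry drops by at least $\varepsilon$ at $u_t$. This is clear for an initial entry. Suppose that it fails for an entry $H_g$ written by a bucket with label $q$ and basis $(w_k)$.

The new entry is at most $u_t(\mu)-\langle g,\mu\rangle+\varepsilon/2$. So the average of $F_g$ over the $2d$ points $q\pm w_k$ is less than $3\varepsilon/2$. Since $F_g\ge-\varepsilon$, each of these values is at most $5d\varepsilon$. By (4), $\|q\pm w_k-\mu\|=O(1)$.

The function $F-F_g$ is linear in $x-\mu$, and is at most $2\varepsilon$ at the points $\mu\pm v_k$. Hence $F(x)\le F_g(x)+2\varepsilon\|x-\mu\|$, and $F(q\pm w_k)=O(\varepsilon)$. For large $C_1$ the bucket is close, a contradiction. ∎

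*Proof of Lemma 3.4.* Let $o_t=1/r$ if round $t$ opens a bucket, and $o_t=0$ otherwise. Lemmas 3.5–3.7 give
$$f_t(u_t)\le O(\varepsilon)-o_t.$$

In either kind of ledger, the prefactor times the overwritten volume is $O(1/(r\varepsilon))$. So we can take $b_t=C(1+o_t/\varepsilon)$ and $b=O(\varepsilon^{-2})$. Apply Lemma 3.3 with $\delta=\varepsilon/(2C)$. For every $u\in\mathcal U$,
$$\sum_tc_t(u)+\Pi_T(u)-\Pi_0(u)\le O(\varepsilon T)-\frac12\sum_to_t+O\big(\varepsilon^{-1-d/2}\log^2(1/\varepsilon)\big).$$
Summing Lemmas 3.6 and 3.7 over the types gives $\Pi_0(u)-\Pi_T(u)\le O(\varepsilon^{-1-d/2}\log^2(1/\varepsilon))$. The lemma follows. ∎

### 3.4 An Efficient Learner

The nets in Lemma 3.3 are exponentially large. They can be avoided at the price of a factor $1/\delta$.

**Lemma 3.8.** Lemma 3.3 also holds with last term $O(b\,\delta^{-d/2})$, for a learner that solves one convex program per round.

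*Proof.* Let $u^*(g)=\sup_y[\langle g,y\rangle-u(y)]$. Let $\mathcal R(u)$ be the integral of $u^*$ over a sufficiently large ball of constant radius. Then $\mathcal R$ is bounded on $\mathcal U$.

Take $u,u'\in\mathcal U$, and put $\rho=\|u-u'\|_\infty$ and $\phi=u'^*-u^*$. Strong convexity gives
$$u(y)-\langle g,y\rangle\ge-u^*(g)+|y-\nabla u^*(g)|^2.$$
Average this with the same inequality for $u'$, minimize over $y$, and integrate over $g$. The result is
$$\frac{\mathcal R(u)+\mathcal R(u')}2-\mathcal R\Big(\frac{u+u'}2\Big)\ge\frac14\int|\nabla\phi|^2.\tag{5}$$

Without loss of generality, $u(y)-u'(y)=\rho$ at some point $y$ of the cube. Then $\phi\ge\rho$ on $\partial u(y)$, while $\phi\le0$ on $\partial u'(0)$. So $\phi$ differs from its mean $\bar\phi$ by at least $\rho/2$ at one of these slopes. Since $\nabla\phi$ is $1$-Lipschitz, $|\phi-\bar\phi|\ge\rho/4$ on a half-ball of radius $\sqrt{\rho/2}$. The Sobolev–Poincaré inequality $\|\phi-\bar\phi\|_{2d/(d-2)}\le C\|\nabla\phi\|_2$ now shows that (5) is at least $c\rho^{1+d/2}$.

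Let $u_t$ maximize $\sum_{s<t}f_s-\lambda\mathcal R$, where $\lambda=b\,\delta^{-d/2}/c$. By (5), this objective is lower by at least $c\lambda\rho^{1+d/2}$ at distance $\rho$ from $u_t$. So adding $f_t$ raises the maximum by at most
$$f_t(u_t)+\sup_\rho\big(b_t\rho-c\lambda\rho^{1+d/2}\big)\le f_t(u_t)+\delta b_t.$$
Summing over $t$ bounds the regret by $\delta\sum_tb_t+O(\lambda)$. ∎

*Proof of Theorem 3.1.* We may assume that $T$ is large. For the first claim, combine Lemmas 3.2 and 3.4 with $\varepsilon=T^{-2/(d+4)}$.

For the second, use Lemma 3.8 in the proof of Lemma 3.4. The bound becomes $O(\varepsilon T+\varepsilon^{-2-d/2})$, and we take $\varepsilon=T^{-2/(d+6)}$.

It remains to check the running time. Maximizing to additive accuracy $1/T$ in Lemma 3.8 adds only $O(1)$ to the regret. Represent $u(y)-|y|^2$ by values and subgradients on a grid of mesh $T^{-C}$ in a large cube, subject to the linear constraints expressing convexity. The maximum of the corresponding affine functions, plus $|y|^2$, belongs to $\mathcal U$. The objective is $\mathrm{poly}(T)$-Lipschitz in the sup norm on this cube. So replacing its evaluations, suprema and integrals by their grid versions gives a linear program of polynomial size with the required accuracy.

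A basis $(v_k)$ can be found by searching a fine grid. A slope $g_0$ that satisfies the bound preceding (4), with $c_0$ halved, can be found in the same way, since each check is a convex minimization in each orthant of the basis. Halving $c_0$ changes only constants. Each ledger is described by an arrangement of $O(T)$ hyperplanes in fixed dimension. All steps therefore take polynomial time. ∎

## 4 Lower Bounds for Swap Regret and Calibration

**Theorem 4.1.** Let $K\ge4$ and $\eta>0$. For all large $T$, there are a decision task and an oblivious adversary such that every online algorithm for choosing actions has expected swap regret $\Omega(T^{-2/(K+1)-\eta})$. Consequently, every predictor has $\mathbb E[\mathrm{CDL}]=\Omega(T^{-2/(K+1)-\eta})$.

**Theorem 4.2.** Let $K\ge3$ and $\eta>0$. For all large $T$, there is an oblivious adversary against which every predictor has $\mathbb E[\mathrm{ECE}]=\Omega(T^{-2/(K+3)-\eta})$.

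One construction proves both theorems. Put $m=K-3$ and $L=\lceil4/\eta\rceil$. In this section, constants may also depend on $L$.

### 4.1 A Tree of Distributions

Let $\Lambda\ge2$ be a large constant, let $b$ be a large integer, and let $r_j=(\Lambda b)^{-j}$. Set $H=1$ for Theorem 4.1, and $H=b^2$ for Theorem 4.2.

The tree has depth $L$. Each internal node has $B=Hb^m$ children. They are indexed by $(\omega,h)\in[b]^m\times[H]$ and ordered so that $h$ is nondecreasing. The words *before* and *after* refer to depth-first order, for two nodes neither of which is an ancestor of the other. We write $v_i$ for the ancestor of $v$ at depth $i$.

Each node has a position $x_v\in\mathbb R^m$ and a height $s_v\in\mathbb R$, both zero at the root. If $v$ has depth $j$, its child $(\omega,h)$ has position $x_v+r_j\omega/b$ and height $s_v+r_j^2h/b^2$.

Write points of $\mathbb R^d$ as $y=(x,q,z)\in\mathbb R^m\times\mathbb R\times\mathbb R$. For a node $v$ at depth $j$, define the affine maps
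$$Q_v(y)=q-2\langle x_v,x\rangle+|x_v|^2-s_v,\qquad Z_v(y)=z-\sum_{i<j}Q_{v_i}(y),$$
$$\Phi_v(y)=\Big(\frac{x-x_v}{r_j},\ \frac{Q_v(y)}{r_j^2},\ \frac{Z_v(y)}{r_j^2}\Big).$$
Each $\Phi_v$ is invertible, and $\Phi_{\mathrm{root}}$ is the identity. For any two nodes $v$ and $w$,
$$Q_w(y)=Q_v(y)+2\langle x_v-x_w,x-x_v\rangle+|x_v-x_w|^2+s_v-s_w.\tag{6}$$

The point of a leaf $\ell$ is $P_\ell=\Phi_\ell^{-1}(0)$. Suppose that $\ell$ lies below a node $v$ of depth $j$. Then $|x_\ell-x_v|=O(r_j)$, and by (6),
$$Q_v(P_\ell)=O(r_j^2),\qquad Z_v(P_\ell)=\sum_{j\le i<L}Q_{\ell_i}(P_\ell)=O(r_j^2).$$
So $|\Phi_v(P_\ell)|\le R_0$, for a constant $R_0$ independent of $\Lambda$ and $b$.

Choose the simplex $\Delta$ to contain the ball of radius $R_0+1$ about the origin. Each $P_\ell$ then gives every state probability at least $c$. Let $R$ be the largest norm of a state, and define
$$\mathrm{Box}(v)=\{y:|\Phi_v(y)|\le R\}.$$
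The root's box contains $\Delta$.

The next lemma says that the direction from one node to another is determined by the depth at which their paths split.

**Lemma 4.3.** Let $v\ne w$ have depth $j$, and let their last common ancestor have depth $k$. Suppose that $H=1$ or that $v$ is after $w$. Then there is a $\lambda\ge\Lambda^2$ such that every $y\in\mathrm{Box}(v)$ satisfies
$$\Phi_w(y)=\lambda\big[(0,\,1,\,k+1-j)+O(1/\Lambda)\big].$$
The implied constant does not depend on $\Lambda$ or $b$.

*Proof.* Let $\rho^2=|x_{v_{k+1}}-x_{w_{k+1}}|^2+s_{v_{k+1}}-s_{w_{k+1}}$. The height difference is nonnegative by assumption, and $\rho\ge r_k/b=\Lambda r_{k+1}$.

For $k<i\le j$, equation (6) gives
$$Q_{w_i}(y)=\rho^2+O(\rho r_{k+1}),\qquad Q_{v_i}(y)=O(r_{k+1}^2).$$
Therefore
$$Z_w(y)=Z_v(y)+\sum_{k<i<j}\big[Q_{v_i}(y)-Q_{w_i}(y)\big]=(k+1-j)\rho^2+O(\rho^2/\Lambda).$$
Also $r_j|x-x_w|=O(\rho^2/\Lambda)$. Take $\lambda=\rho^2/r_j^2$. ∎

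For large $\Lambda$, it follows that boxes of the same depth are disjoint. We fix $\Lambda$ large enough for this and for the two uses of Lemma 4.3 below.

### 4.2 The Adversary and Its Tests

Each internal node $v$ draws $N_v$ uniformly from $[B]$. Each leaf $\ell$ draws $n=\lfloor c_1r_L^{-4}\rfloor$ states from $P_\ell$, where $c_1$ is a small constant. All draws are independent.

The adversary traverses the tree in depth-first order, entering only the first $N_v$ children of each node $v$. At each leaf it reaches, it plays that leaf's $n$ states. Let $t_0\le nB^L$ be the length of the traversal. In the remaining rounds it repeats a single, uniformly random state.

Given $T$, we take the largest $b$ with $nB^L\le T$. Then $T=\Theta(nB^L)$.

**Lemma 4.4.** For each node $w$ and each $p\in\mathrm{Box}(w)$, there is a vector $\psi_{w,p}$, determined by the draws at the nodes, with $|\psi_{w,p}|\le\Psi:=CB^2b^2$ and the following property. Define
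$$\Gamma_p(y)=\sum_{w:\,p\in\mathrm{Box}(w)}\langle\psi_{w,p},\Phi_w(y)-\Phi_w(p)\rangle.$$
Then every predictor satisfies $\mathbb E\sum_{t\le t_0}\Gamma_{p_t}(\theta_t)\ge cT$.

*Proof.* We take
$$\psi_{w,p}=\varphi_{w,p}+|\varphi_{w,p}|\,\Xi_w.$$
The first term gains while the adversary is inside $w$. The second prevents losses after it leaves.

For an internal node $v$ and $i\in[B]$, define
$$\xi_{v,i}=\mathbb I[N_v>i]-(B-i)\,\mathbb I[N_v=i].$$
We always have $\xi_{v,i}\le1$. Conditioned on $N_v\ge i'$, it equals $1$ if $i<i'$, and has mean zero if $i\ge i'$.

*The vector $\varphi$ at an internal node.* Let $w'$ be the $i$-th child of $w$. Put $g_i=0$ if $i=1$ or $p\in\mathrm{Box}(w')$. Otherwise, let $e$ be the unit vector along $\Phi_{w'}(p)$, and define $g_i$ by
$$\langle g_i,\Phi_w(y)-\Phi_w(p)\rangle=\langle e,\Phi_{w'}(p)-\Phi_{w'}(y)\rangle.\tag{7}$$
The right side is at least $R-R_0\ge1$ when $y=P_\ell$ for a leaf $\ell$ below $w'$.

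By (6) and the identity $Z_{w'}=Z_w-Q_w$, the linear part of $\Phi_{w'}\circ\Phi_w^{-1}$ has norm $O(b^2)$. So $|g_i|=O(b^2)$. Set
$$\varphi_{w,p}=\sum_{i<B}\xi_{w,i}\,(g_{i+1}-g_i).$$
Then $|\varphi_{w,p}|=O(Bb^2)$ and $\mathbb E[\varphi_{w,p}\mid N_w\ge i]=g_i$. In particular, $\varphi_{w,p}$ has mean zero.

*The vector $\varphi$ at a leaf.* Call a leaf *good* if its path from the root contains no first child. At other leaves, put $\varphi_{\ell,p}=0$.

At a good leaf $\ell$, let $\zeta_s$ be the $q$-coordinate of its $s$-th state minus that of $P_\ell$. Let $\sigma^2\ge c$ be the variance of $\zeta_s$. Define a martingale by $M_0=0$ and
$$M_s=M_{s-1}+I_s\cdot\frac{2r_L^2\zeta_s}{\sigma^2},\qquad I_s=\mathbb I\Big[|M_{s-1}|\le\frac1{8R}\Big].$$
For large $b$, we have $|M_s|\le1/(4R)$. For small $c_1$, Chebyshev's inequality gives $\Pr[I_s=0]\le1/4$. Put $\varphi_{\ell,p}=(0,M_n,0)$, which has mean zero.

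*The vector $\Xi$.* Let $w$ have depth $j$, and put $\tau_k=(0,\,j-k-\frac12,\,1)$ for $k<j$. Consider a leaf $\ell$ after $w$, whose last common ancestor with $w$ has depth $k'$. Let $Y=\Phi_w(P_\ell)-\Phi_w(p)$. Note that
$$\langle\tau_k,(0,1,k'+1-j)\rangle=k'-k+\tfrac12.$$
So Lemma 4.3, applied to $v=\ell_j$, gives a constant $C_3$ depending only on $L$ such that
$$|Y|\le C_3\lambda,\qquad\langle\tau_{k'},Y\rangle\ge\lambda/4,\qquad-C_3\lambda\le\langle\tau_k,Y\rangle\le0\quad\text{for }k>k'.\tag{8}$$
Define constants $W_{L-1},\dots,W_0$ by $W_k=4C_3(1+\sum_{i>k}W_i)$. Let $i_k$ be the index of $w_{k+1}$ among the children of $w_k$, and set
$$\Xi_w=\sum_{k<j}W_k\,\xi_{w_k,i_k}\,\tau_k.$$
Then $|\Xi_w|=O(B)$, which proves the bound on $|\psi_{w,p}|$.

*The gain in one round.* Fix a leaf $\ell$ and $s\in[n]$. Condition on the event that $\ell$ is reached, on the draws at all nodes before $\ell$, on the first $s-1$ states of $\ell$, and on the predictor's randomness. This determines the prediction $p$ in the $s$-th round at $\ell$. The remaining draws stay independent. For each proper ancestor $v$ of $\ell$, we know only that $N_v$ is at least the index of the child containing $\ell$.

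We compute the conditional mean of the term of $\Gamma_p(\theta)$ that belongs to a node $w$.

1. **The node $w$ is after $\ell$.** The vectors $\varphi_{w,p}$ and $\Xi_w$ have mean zero. They are independent of each other and of $\theta$. The term has mean zero.

2. **The node $w$ is before $\ell$.** Then $\varphi_{w,p}$ is known. The variable $\xi_{w_k,i_k}$ has mean zero for $k<k'$, equals $1$ for $k=k'$, and is at most $1$ for $k>k'$. By (8),
$$\mathbb E\langle\Xi_w,Y\rangle\ge\lambda\Big(W_{k'}/4-C_3\sum_{k>k'}W_k\Big)\ge|Y|.$$
The term has mean at least $\langle\varphi_{w,p},Y\rangle+|\varphi_{w,p}||Y|\ge0$.

3. **The node $w$ is a proper ancestor of $\ell$.** Then $\Xi_w$ has mean zero and is independent of $(\varphi_{w,p},\theta)$. The term has mean $\langle g_i,\Phi_w(P_\ell)-\Phi_w(p)\rangle$, where $i$ is the index of the child containing $\ell$. By (7), this is nonnegative. It is at least $1$ if $\ell$ is good and $p$ is outside that child's box.

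4. **The node $w$ is $\ell$.** Again $\Xi_w$ contributes nothing. If $\ell$ is not good, the term is zero. If $\ell$ is good, the term has mean
$$2I_s-M_{s-1}Q_\ell(p)/r_L^2\ge2I_s-\tfrac14.$$

So every round at a leaf that is not good has nonnegative conditional mean.

Now let $\ell$ be good. If $p\in\mathrm{Box}(\ell)$, case 4 applies. Otherwise, since $p$ lies in the root's box, some ancestor contributes at least $1$ in case 3. Either way, the conditional mean is at least $\frac54I_s-\frac14$. Its expectation is at least $1/2$.

The expected number of good leaves reached is $((B-1)/2)^L$. The total expected gain is therefore at least $\frac n2((B-1)/2)^L\ge cT$. ∎

### 4.3 From Tests to Regret

We first account for the rounds after the traversal.

**Lemma 4.5.** Let $G_p$ be real functions on the states, determined by the draws at the nodes. Then
$$\mathbb E\sum_p\Big(\sum_{t\le T:\,p_t=p}G_p(\theta_t)\Big)_+\ge\frac1K\,\mathbb E\sum_{t\le t_0}G_{p_t}(\theta_t).$$

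*Proof.* If the sum for $p$ is positive at time $t_0$, then $G_p$ is positive at some state. With probability $1/K$ the adversary repeats that state, and the sum does not decrease. ∎

*Proof of Theorem 4.2.* Take $H=b^2$, so that $T=\Theta(b^{(K+3)L})$. The affine function $\Gamma_p$ vanishes at $p$ and is $O(\Psi/r_L^2)$-Lipschitz. Hence
$$\sum_{t:\,p_t=p}\Gamma_p(\theta_t)\le O(\Psi/r_L^2)\,n_p|\hat p-p|.$$
Lemmas 4.4 and 4.5 give
$$\mathbb E[\mathrm{ECE}]\ge c\,r_L^2/\Psi\ge c\,b^{-2L-2K}\ge c\,T^{-2/(K+3)-\eta}.\qquad∎$$

*Proof of Theorem 4.1.* Take $H=1$, so that $T=\Theta(b^{(K+1)L})$.

*The task.* An action chooses, for each depth $j=0,\dots,L$, a node $w$ of that depth and a vector $\alpha\in\mathbb R^d$ with $|\alpha|\le R+1$. Its payoff at $y$ is the sum over $j$ of
$$r_j^2\big(\langle\alpha,\Phi_w(y)\rangle-|\alpha|^2/2\big)-C_4\,Q_w(y),\qquad C_4=4(R+1)C_3.\tag{9}$$
This payoff is affine in $y$ and bounded by a constant on $\Delta$. Rescaling it to $[0,1]$ costs a constant factor.

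Suppose that $p\in\mathrm{Box}(v)$ for a node $v$ at depth $j$. The best choice that uses $v$ is $\alpha=\Phi_v(p)$, and it makes (9) at least $-C_4Rr_j^2$ at $p$. By Lemma 4.3, any choice with $w\ne v$ gives at most
$$\lambda r_j^2\big((R+1)C_3-C_4/2\big)\le-C_4\Lambda^2r_j^2/4.$$
This is smaller when $\Lambda^2>4R$. So every best response to $p$ chooses $(v,\Phi_v(p))$ at depth $j$.

*The swap.* Let $\gamma=c_2r_L^2/\Psi^2$ for a small constant $c_2$. Modify a best response to $p$ as follows. For each node $v$ whose box contains $p$, add $\gamma\psi_{v,p}/r_j^2$ to the vector $\alpha$ at its depth $j$. The added vectors have norm at most $1$, so the result is an action. The payoff increases by
$$G_p(y)=\gamma\Gamma_p(y)-\sum_v\frac{\gamma^2|\psi_{v,p}|^2}{2r_j^2}\ge\gamma\big(\Gamma_p(y)-(L+1)c_2\big).$$
For small $c_2$, Lemmas 4.4 and 4.5 show that every predictor satisfies
$$\mathbb E\sum_p\Big(\sum_{t:\,p_t=p}G_p(\theta_t)\Big)_+\ge c\gamma T.\tag{10}$$

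*Arbitrary algorithms.* The convex hull of the payoff vectors is compact. So each action $a$ is weakly dominated, in every state, by a Pareto-optimal mixture of actions. By the supporting hyperplane theorem, this mixture consists of best responses to some $p(a)\in\Delta$.

View an algorithm that plays $a_t$ as a predictor that outputs $p(a_t)$. Replacing $a$ by the modified version of its mixture gains at least $G_{p(a)}(\theta)$ in each state $\theta$. In hindsight, the best single replacement for $a$ does at least as well as this mixture, and keeping $a$ gains zero. Hence $T$ times the swap regret is at least the sum inside the expectation in (10). The expected swap regret is therefore at least
$$c\gamma\ge c\,b^{-2L-4K}\ge c\,T^{-2/(K+1)-\eta}.$$
Applying this to the actions $a^*(p_t)$ gives the bound on CDL. ∎

**Remark 4.6.** The tests do not depend on the algorithm's choices. The same proof therefore applies when each round is split among actions according to the algorithm's mixed strategy, as in the definition of swap regret used by Fishelson et al. (2025a).
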